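# Memory and Bandwidth Limits of Cooperative Monitoring for PTZ Visual Sensor Networks: A Lower Bound for Time-Invariant Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much memory and communication a network of Pan-Tilt-Zoom (PTZ) cameras needs to settle on an optimal configuration. In the scheme of Hatanaka, Wasa and Fujita, each sensor stores two utilities and transmits one value per visible polygon in every round. We consider all time-invariant algorithms with private randomness, $S$ joint memory states and $b$ bits of communication per round. For fixed numbers of sensors and actions, we construct a network with $m$ polygons on which beating a blind guess by a fixed margin, in the worst case over environments, requires $S(b+\log 2S)=\Omega(m)$. Neither the convergence time nor the transition probabilities are restricted. A polling algorithm matches this bound up to a constant factor for large $m$ and $\log_2 m\le b\le m$. We also bound the objective value that must be lost below the threshold. The proof yields the separation $\mathsf{PP}\not\subseteq\mathsf{UPostBPP}$ in two-party communication complexity.

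## I. Introduction

Cameras that monitor a wide area must coordinate their settings over links of limited capacity. Hatanaka, Wasa and Fujita [1] gave a distributed solution to this task. They divide the environment into $m$ polygons and reduce each image to a list with one value per visible polygon. Neighbors exchange their lists in every round, compute marginal contribution utilities, and pass them to a learning rule that recalls two rounds. With a small constant exploration rate, this rule, called PHPIP, is eventually at a global optimum with any prescribed probability below one [1, Theorem 1].

For fixed numbers of sensors, actions and measurement levels, the scheme uses $O(\log m)$ bits of memory and lists with up to $m$ entries. We ask how far these two costs can be reduced. Three features of stochastic learning stand in the way of a lower bound: (i) the number of rounds, and hence the total communication, is unlimited, (ii) transition probabilities may be arbitrarily small, and (iii) these probabilities depend on the measurements, so waiting times carry information.

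For example, let one sensor set a common bit with probability $\varepsilon^x$ per round, and let another reset it with probability $\varepsilon^y$. The long-run value of the bit reveals which of two distinct integers $x,y$ is larger, however large they are.

This paper first shows that such effects cannot remove the cost of coordination. On a suitable network with fixed numbers of sensors and actions, every time-invariant algorithm with private randomness needs $S(b+\log 2S)=\Omega(m)$ to achieve even a weak form of the guarantee in [1]. We next give an algorithm with $Sb=O(m)$ that achieves the full guarantee of [1, Theorem 1] for quantized measurements. Thus one can keep logarithmic memory and shorten each list to one entry, or keep the lists and make the memory independent of $m$. One cannot do both.

### Related Works and Contributions

The rule in [1] belongs to a family of payoff-based algorithms [2]–[4] whose analysis takes the realized utility as given. Later work treats unreliable links [5] and coverage problems in which sensing replaces communication [6]. These papers analyze particular rules and do not give lower bounds on message length.

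Communication lower bounds are known for equilibrium computation [7], potential games [8] and distributed maximum coverage [9]. They concern the total number of bits or rounds, so by (i) they do not constrain long-run behavior. Deterministic communication with bounded memory is studied in [10]. A deterministic algorithm in our model cycles as soon as a state repeats, so our difficulty lies in randomization. Spanning tree formulas were applied to finite-memory estimators and probabilistic automata in [11], [12], and we borrow this starting point.

The closest results concern protocols with *postselection*, which may abort and are judged only on the runs that do not. Lower bounds are known when the protocol is charged for a small probability of not aborting [13], [14]. Feature (ii) leads to the model without this charge, called $\mathsf{UPostBPP}$. Göös, Pitassi and Watson [15] separated $\mathsf{PP}$ from a restriction of it, in which nonnegative rank-one matrices are replaced by weighted rectangles. They raised the issue of whether rank-one matrices are more powerful. Because of (iii), we need the unrestricted model. To the best of our knowledge, its separation from $\mathsf{PP}$ has remained open.

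Our main step uses matrix scaling [16] to make the probability of not aborting large on average. We combine it with a form of Razborov's corruption lemma [17] whose factor is close to one, as in [18]. Applying such a lemma alternately on the two sides of a threshold is a familiar device for postselection, cf. [13]–[15]. Our algorithm is assembled from known sampling ideas: holding times that produce a Gibbs law [19], factorized acceptance tests [20], and subsampling of factors [21]. Its role is to show that the lower bound is tight.

For fixed numbers of sensors and actions, the contributions are:

- a bound $S(b+\log 2S)=\Omega(m)$ for time-invariant algorithms with private randomness, which is tight for large $m$ and $\log_2m\le b\le m$;
- a worst-case loss of $\Omega(m/(S(b+\log 2S)))$ for such algorithms below the threshold, which is tight up to a factor $O(\log m)$ when $S$ is at least twice the number of sensors and $b$ is at least a suitable constant times $\log^2m$;
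- a bound involving convergence time when randomness is shared; and
- a linear lower bound for $\mathsf{UPostBPP}$ on a function of logarithmic $\mathsf{PP}$ complexity.

## II. Visual Sensor Networks and Finite-State Algorithms

### A. Global Objective and Utility Function

We use the model of [1], with sensors $v_1,\dots,v_n$, polygons $r_1,\dots,r_m$ and a communication graph $G$. Sensor $v_i$ takes an action $a_i$ in a finite set $\mathcal A_i$, and its next action must lie in $\mathcal C_i(a_i)$. We write $\mathcal A=\prod_i\mathcal A_i$.

Under $a_i$, the sensor extracts a value $W_{i,j}(a_i)\ge0$ from polygon $r_j$. The value is zero if the polygon is not visible. We call $(W_{i,j}(a_i))_{j,a_i}$ the *table* of $v_i$, and the collection of all tables the *environment*. The designer knows everything except the environment.

Polygon $r_j$ yields a reward $W_j(a)\in[0,1]$, which is a known nondecreasing function of $(W_{i,j}(a_i))_i$. Both rewards proposed in [1] have this form after scaling. Let $W_j^{-i}(a)$ be the reward when the value of $v_i$ is replaced by zero. The objective and the utilities are

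$$
W(a)=\sum_jW_j(a),\qquad U_i(a)=\sum_ju_{i,j}(a),\qquad u_{i,j}=W_j-W_j^{-i}\in[0,1].
$$

The difference $W(a)-U_i(a)$ does not depend on $a_i$.

**Assumption 1.**

- The relation $a_i'\in\mathcal C_i(a_i)$ is reflexive and symmetric, and it connects $\mathcal A_i$.
- Two sensors that can see a common polygon are adjacent in $G$.
- All values lie in a known set of at most $2^q$ numbers, which contains zero.

The first two items come from [1]. The third holds, for instance, for pixel counts.

### B. Memory and Communication Structure

**Definition 1 ($(S,b)$-Algorithm).** Each sensor $v_i$ has a memory $s_i$. The joint memory $s$ ranges over a fixed set $\mathcal S$ of size $S$, and the state is $z=(a,s)\in\mathcal A\times\mathcal S$. The law of the initial state does not depend on the environment. Each round has two parts.

1. The sensors transmit at most $b$ bits in total. The state and the bits already sent in the round determine who speaks next and when the exchange ends.
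2. Each sensor chooses its next action and memory. The new state must again lie in $\mathcal A\times\mathcal S$.

A sensor makes each choice with private randomness. Its probabilities may depend arbitrarily on its own table, on $z$, and on the bits sent so far in the round. They may not depend on the round index.

The algorithm is *local* if each sensor obeys $\mathcal C_i$ and uses only its own action, its own memory, its current values and the messages of its neighbors.

The definition is generous, since a sensor may read its entire table and the entire state for free. Our lower bounds hold in this generality, whereas our algorithms are local. With quantized values, PHPIP is a local algorithm.

In each environment, the state is a finite homogeneous Markov chain. Hence the *long-run law*

$$
\bar\mu(a)=\lim_{k\to\infty}\frac1k\sum_{k'<k}\mathrm{Prob}[a(k')=a]
$$

exists, even if the chain is reducible. The *loss* is $\max_aW(a)-\sum_a\bar\mu(a)W(a)$.

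## III. Limits on Memory and Bandwidth

### A. Crossing Network

Fix $n\ge2$ and $K\ge3$. Let $\mathcal A_i=\mathcal C_i(a_i)=\{1,\dots,K\}$, let $G$ be complete, and let $W_j=\max_iW_{i,j}$.

The polygons are grouped into $J=(n-1)K^2$ *cells* $c=(i,\alpha,\beta)$, where $2\le i\le n$ and $1\le\alpha,\beta\le K$. This cell is visible from $v_1$ exactly when $a_1=\alpha$, from $v_i$ exactly when $a_i=\beta$, and from no other sensor. Each cell consists of $l$ triples of polygons, so $m=3Jl$.

Panning cameras realize this pattern. Put all optical axes in a horizontal plane, so that each axis of $v_1$ crosses each axis of the other sensors at a point on no third axis. With narrow view angles, a small ball around each crossing is seen only by the two corresponding views. Choose a point in each ball so that no sensor is collinear with two chosen points. Place there a small patch facing both sensors, cut it into $3l$ polygons, and take the pixel resolution fine enough to see them all.

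A *crossing environment* is given by $x,y\in\{0,1\}^{J\times l}$. In triple $h$ of cell $c=(i,\alpha,\beta)$, a sensor that sees the cell obtains the following values.

- Sensor $v_1$ obtains $1$ on the first polygon if $x_{c,h}=1$, and on the second otherwise.
- Sensor $v_i$ obtains $1$ on the first polygon if $y_{c,h}=1$, and on the third otherwise.

All other values are zero. Two sensors may thus value the same polygon differently, which is the heterogeneity stressed in [1]. Assumption 1 holds with $q=1$.

Define the *overlap vector* $t=t(x,y)$ and the set of cells seen twice under $a$ by

$$
t_c=\sum_{h=1}^lx_{c,h}y_{c,h},\qquad D(a)=\{(i,a_1,a_i):2\le i\le n\}.
$$

Sensor $v_1$ sees $(n-1)K$ cells, and every other sensor sees $K$ cells. Therefore

$$
W(a)=2(n-1)Kl-\sum_{c\in D(a)}t_c. \tag{1}
$$

### B. Lower Bounds

A uniformly random joint action equals a unique maximizer with probability $1/|\mathcal A|$. The first theorem gives the cost of doing better.

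**Theorem 1.** *For every $n\ge2$, $K\ge3$ and $\eta\in(0,1)$, there is $\gamma_1>0$ such that the following holds for all $l\ge1$. Suppose that an $(S,b)$-algorithm satisfies*

$$
\bar\mu(a^*)\ge\frac1{|\mathcal A|}+\eta
$$

*in every crossing environment in which $W$ has a unique maximizer $a^*$. Then*

$$
S\,(b+\log_22S)\ge\gamma_1m. \tag{2}
$$

If the memory is independent of $m$, the lists of [1] therefore cannot be replaced by messages of $o(m)$ bits. With $o(\log m)$ bits of memory in total, $m^{1-o(1)}$ bits per round are still required.

**Theorem 2.** *For every $n\ge2$ and $K\ge3$, there is $\gamma_2>0$ such that every $(S,b)$-algorithm with $S(b+\log_22S)\le\gamma_2m$ has, in some crossing environment, a loss of at least*

$$
\frac{\gamma_2m}{S\,(b+\log_22S)}.
$$

We say that an algorithm has *shared randomness* if, in addition, all sensors observe a fresh copy of a common random variable at the start of each round. This variable has finite range, is independent of the environment, and is not counted in $b$.

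**Theorem 3.** *For every $n\ge2$, $K\ge3$ and $\eta\in(0,1)$, there is $\gamma_3>0$ such that the following holds. Suppose that an $(S,b)$-algorithm with shared randomness satisfies $\mathrm{Prob}[a(k)=a^*]\ge1/|\mathcal A|+\eta$ for all $k\ge k_0$, in every crossing environment with a unique maximizer $a^*$, where $k_0$ is a positive integer. Then*

$$
S\,(b+\log_2(2Sk_0))\ge\gamma_3m.
$$

The dependence on $k_0$ cannot be removed. The common variable can guess the environment, each sensor can confirm its own table with one bit, and all can move to the optimum once the guess is confirmed. This algorithm has $S=1$ and $b=n$, and it takes exponential time.

Time invariance also matters, because a free round counter could replace the pointer used in the next section. Theorem 1 does apply to each frozen value of an exploration rate. It therefore constrains any annealed rule whose limit law is the limit of the long-run laws of its frozen chains, as in the proof of [1, Theorem 2].

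## IV. Learning Algorithm

Consider any network satisfying Assumption 1. Choose $T\in\{1,\dots,m\}$ and $\varepsilon\in(0,1)$. Split the polygon indices into groups $\mathcal G_1,\dots,\mathcal G_T$ of size at most $m_T=\lceil m/T\rceil$, and put $C=\max_{i,a_i}|\mathcal C_i(a_i)|$.

> **Algorithm 1: Cyclic Polling**
>
> **Initialization:** Every sensor stores a copy of the pointer $(i,\tau)=(1,1)$ and a flag equal to $1$.
>
> **Step 1:** The neighbors of $v_i$ transmit their current values on $\mathcal G_\tau$.
>
> **Step 2:** Sensor $v_i$ leaves its flag unchanged with probability $\prod_{j\in\mathcal G_\tau}\varepsilon^{u_{i,j}(a)}$. Otherwise it sets the flag to $0$.
>
> **Step 3:** If $\tau=T$ and the flag is $1$, sensor $v_i$ moves to each action in $\mathcal C_i(a_i)\setminus\{a_i\}$ with probability $1/(2C)$, and stays with the remaining probability.
>
> **Step 4:** If $\tau<T$, the pointer becomes $(i,\tau+1)$. Otherwise $v_i$ resets its flag to $1$ and the pointer becomes $(i+1,1)$, with $n+1$ read as $1$. The next round starts at Step 1.

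Step 2 is local for the reason given in [1, Lemma 2]. The term $u_{i,j}(a)$ vanishes unless $v_i$ sees $r_j$, and then every other sensor that sees $r_j$ is a neighbor.

The *sampled version* has an integer parameter $d$ and replaces Steps 1 and 2 as follows. Sensor $v_i$ puts each index of $\mathcal G_\tau$ in a set $X$ independently with probability $1-\varepsilon$. If $|X|>d$, it sets its flag to $0$ and announces the empty set. Otherwise it announces $X$, receives its neighbors' values on $X$, and leaves its flag unchanged with probability

$$
\prod_{j\in X}\frac{\varepsilon^{u_{i,j}(a)}-\varepsilon}{1-\varepsilon}.
$$

With the remaining probability it sets the flag to $0$.

**Theorem 4.** *Under Assumption 1, both versions are local algorithms with $S=2nT$, and the following statements hold in every environment.*

*(a) Algorithm 1 uses $b\le nqm_T$ bits per round, so $Sb\le4n^2qm$. The law of $a(k)$ converges to*

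$$
\pi(a)=\varepsilon^{-W(a)}\Big/\sum_{a'}\varepsilon^{-W(a')}.
$$

*(b) If $d\ge\log_22T$ and $\varepsilon=e^{-d/(8m_T)}$, the sampled version uses $b\le d(\lceil\log_2(m+1)\rceil+nq)$ bits per round and has loss at most $48n|\mathcal A|m/(Td)$.*

There are finitely many environments. Hence, for any $p<1$, one small $\varepsilon$ in part (a) puts mass greater than $p$ on the maximizers in all of them. Unlike PHPIP, the algorithm needs synchronized pointers and moves one sensor at a time. We make no claim about its speed.

**Corollary 1.** *Fix $n$, $K$ and $p\in(1/|\mathcal A|,1)$, and let $\max\{n,\log_2m\}\le b\le m$. The least $S$ for which some $(S,b)$-algorithm has $\bar\mu(\arg\max W)\ge p$ in all crossing environments is $\Theta(m/b)$.*

*Proof.* If $S\le m$, then $\log_22S\le2b$, and (2) gives $3Sb\ge\gamma_1m$. If $S>m$, the lower bound is immediate. For the upper bound, use Theorem 4(a) with $T=\lceil m/\lfloor b/n\rfloor\rceil$. ∎

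Similarly, in the range of Theorem 2, suppose that $S\ge2n$ and that $b$ exceeds a suitable constant times $\log^2m$. Theorem 4(b), with $T=\lfloor S/2n\rfloor$ and the largest admissible $d$, gives loss $O(m\log m/(Sb))$. Thus Theorem 2 is then tight up to a factor $O(\log m)$.

## V. Analysis of the Long-Run Law

### A. Preliminary: Spanning Trees and Mixtures

Let $P$ be a stochastic matrix on $N$ states. A *$z$-tree* is a spanning tree with all edges directed toward $z$. Its weight is the product of the entries of $P$ along its edges. By Cayley's formula, there are $N^{N-1}$ such trees over all roots.

**Lemma 1** (Markov chain tree theorem; see [11], [22])**.** *Let $V(z)$ be the total weight of the $z$-trees. Then $VP=V$.*

The usual statement for irreducible matrices extends to all stochastic matrices by continuity.

For the following definitions and for Lemmas 3–5, we need only that $|\mathcal A|\ge2$ and that the sets $D(a)$ are distinct sets of cells of equal size. In particular, $J\ge2$. We say that $a$ *wins* at $(x,y)$ if it uniquely minimizes $\sum_{c\in D(a)}t_c(x,y)$. On the crossing network, (1) shows that this means that $a$ is the unique maximizer of $W$.

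**Definition 2 (Selective Family).** Nonnegative functions $(M_a(x,y))_{a\in\mathcal A}$ with sum $M$ are *$\eta$-selective* if $M_a\ge(1/|\mathcal A|+\eta)M$ wherever $a$ wins.

**Definition 3 (Mixture).** A *mixture* is a finite sum $F=\sum_\iota w_\iota f_\iota(x)g_\iota(y)$, where $f_\iota$ and $g_\iota$ take values in $[0,1]$, $w_\iota\ge0$ and $\sum_\iota w_\iota\le1$. A *mixture family* $(F_a)$ is obtained by distributing the terms of a mixture $F$ among the labels $a$.

We write $\mathbb EF$ for the average of $F$ over all $(x,y)$, and $F[t]$ for its average over the pairs with overlap vector $t$. The unit vector of cell $c$ is $e_c$, and $\mathbf 1=\sum_ce_c$.

### B. Auxiliary Results

For $\theta\in(0,1)$, define the discounted law

$$
\mu_\theta(a)=\theta\sum_{k\ge0}(1-\theta)^k\,\mathrm{Prob}[a(k)=a].
$$

The first step represents this law by a number of product terms that does not depend on $\theta$.

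**Lemma 2.** *Consider an $(S,b)$-algorithm on the crossing network, possibly with shared randomness. Put $N=|\mathcal A|S$ and $R_0=(N(2^b+1))^{N-1}$. There are nonnegative functions $M_a(x,y)$ with sum $M$ such that:*

1. *$\mu_\theta(a)=M_a/M$ and $M\ge(\theta/N)^{N-1}$;*
2. *$(M_a/R_0)$ is a mixture family;*
3. *without shared randomness, the $M_a$ are sums of products $\varphi(x)\psi(y)$ with $\varphi,\psi\ge0$, using at most $R_0$ products in total.*

*Proof.* See Appendix A. ∎

With unlimited time, $\theta$ may be arbitrarily small, so the lower bound on $M$ in item 1 is of no use. The next lemma replaces it with a bound that depends only on the number of terms.

**Lemma 3.** *Let $(M_a)$ be $\eta$-selective, with $M>0$ everywhere. Suppose that it consists of $R$ products $\varphi(x)\psi(y)$ in total, with $\varphi,\psi\ge0$. Then there is an $(\eta/2)$-selective mixture family with $\mathbb EF=R^{-2}$.*

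*Proof.* See Appendix B. ∎

A mixture that is not exponentially small cannot decrease much when one overlap is added. This is the corruption lemma of [17], [18] in the form that we need.

**Lemma 4.** *Let $H$ be a mixture, $\delta\in(0,1)$ and $t_c\le l/2$. Then*

$$
H[t+e_c]\ge(1-\delta)H[t]-e^{-\delta^2l/144}.
$$

*Proof.* See Appendix C. ∎

Selectivity then forces such a mixture to grow whenever a tie is broken in favor of its least likely label. Since a mixture is bounded by one, we obtain the following.

**Lemma 5.** *Let $\eta\in(0,1)$ and $\sigma(\eta)=\eta/(38400J^2)$. Every $\eta$-selective mixture family satisfies*

$$
\mathbb EF\le\frac{4J}{\eta}\,e^{-\sigma(\eta)^2l}.
$$

*Proof.* See Appendix D. ∎

By Lemmas 3 and 5, every family as in Lemma 3 satisfies

$$
2\ln R\ge\sigma(\eta/2)^2\,l-\ln(8J/\eta). \tag{3}
$$

### C. Proof of Theorems

**Proof of Theorem 1.** Convergence of Cesàro means implies convergence of Abel means, so $\mu_\theta\to\bar\mu$ as $\theta\to0$. There are finitely many crossing environments. For one sufficiently small $\theta$, the family in Lemma 2 is therefore $(\eta/2)$-selective. By (3),

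$$
\sigma(\eta/4)^2\,l\le2\ln R_0+\ln(16J/\eta).
$$

Put $\Lambda=S(b+\log_22S)\ge1$. Then

$$
\ln R_0\le N(b+1+\log_2N)\le|\mathcal A|(1+\log_2|\mathcal A|)\Lambda.
$$

Thus $m=3Jl$ is at most $\Lambda$ times a constant that depends only on $n,K,\eta$. ∎

**Proof of Theorem 2.** Take $\gamma_1$ from Theorem 1 with $\eta=1/4$, and decrease it if necessary so that $3J\gamma_1\le1$. Set $\gamma_2=\gamma_1/8$, and define $\Lambda$ as above. Let $l_0$ be the least integer with $3J\gamma_1l_0>\Lambda$. Since $1\le\Lambda<\gamma_1m$, we have

$$
l_0\le l,\qquad l_0\le2\Lambda/(3J\gamma_1).
$$

Embed the environments with $l_0$ triples per cell by repeating each position $\lfloor l/l_0\rfloor$ times and padding $x$ and $y$ with zeros. This multiplies all overlaps by $\lfloor l/l_0\rfloor$. Each sensor can expand its own table, so the given algorithm induces an $(S,b)$-algorithm on the smaller network.

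By Theorem 1, some embedded environment has a unique maximizer of long-run probability below $1/|\mathcal A|+1/4\le1/2$. By (1), every other joint action loses at least $\lfloor l/l_0\rfloor\ge l/(2l_0)$. The loss is therefore at least $l/(4l_0)\ge\gamma_2m/\Lambda$. ∎

**Proof of Theorem 3.** Take $\theta=\eta/(2k_0)$. The rounds before $k_0$ have total weight at most $\eta/2$ in $\mu_\theta$. Hence the mixture family $(M_a/R_0)$ of Lemma 2 is $(\eta/2)$-selective. Its sum is everywhere at least $(\theta/N)^{N-1}/R_0$, so Lemma 5 gives

$$
\sigma(\eta/2)^2\,l\le(N-1)\ln\frac{2k_0N^2(2^b+1)}{\eta}+\ln\frac{8J}{\eta}.
$$

The right side is at most $S(b+\log_2(2Sk_0))$ times a constant that depends only on $n,K,\eta$. ∎

**Proof of Theorem 4.** All pointers agree, and only the active sensor can have flag $0$. Hence $S=2nT$. The message bounds follow by counting, where $X$ is encoded as $d$ indices padded with a blank symbol. The bound on $Sb$ uses $m_T\le2m/T$.

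(a) The joint action is constant during the $T$ rounds that form the turn of $v_i$. The flag survives them with probability $\varepsilon^{U_i(a)}$. The transition matrix $Q_i$ of the turn therefore has

$$
Q_i(a,a')=\varepsilon^{U_i(a)}/(2C)
$$

for each permitted move $a\to a'\ne a$ of $v_i$. Its diagonal entries are at least $1/2$.

Since $W-U_i$ does not depend on $a_i$, we have $\pi(a)Q_i(a,a')=\pi(a')Q_i(a',a)$. Each cyclic product $Q_i\cdots Q_nQ_1\cdots Q_{i-1}$ thus preserves $\pi$. It has a positive diagonal and is irreducible by Assumption 1. This proves convergence.

(b) Without the cutoff $|X|\le d$, polygon $j$ contributes the factor

$$
\varepsilon+(1-\varepsilon)\frac{\varepsilon^{u_{i,j}}-\varepsilon}{1-\varepsilon}=\varepsilon^{u_{i,j}}
$$

to the survival probability of a round. That probability is then the same as in (a), and is at least $\varepsilon^{m_T}=e^{-d/8}$. Since $1-\varepsilon\le d/(8m_T)$, the cutoff reduces it by at most

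$$
\mathrm{Prob}[|X|>d]\le\binom{m_T}{d}(1-\varepsilon)^d\le(e/8)^d\le2^{-d}e^{-d/8}.
$$

Over a turn, the survival probability is thus multiplied by a factor between $1-T2^{-d}\ge1/2$ and $1$. The diagonal entries remain in $[1/2,1]$. Every entry of the new turn matrix is therefore within a factor $2$ of the corresponding entry of $Q_i$.

The entries of the cyclic products change by at most a factor $2^n$. By Lemma 1, their stationary laws are at most $4^{n|\mathcal A|}\pi$. The long-run law is the average of these $n$ laws. With $W^*=\max W$, we have $\pi(a)\le\varepsilon^{W^*-W(a)}$, so

$$
\sum_a\bar\mu(a)\,\varepsilon^{-(W^*-W(a))}\le|\mathcal A|\,4^{n|\mathcal A|}\le e^{3n|\mathcal A|}.
$$

By Jensen's inequality, the loss is at most $3n|\mathcal A|\cdot8m_T/d\le48n|\mathcal A|m/(Td)$. ∎

## VI. Case Study: Protocols with Postselection

A $\mathsf{UPostBPP}$ protocol [15] is a two-party protocol with private randomness that may abort. On every input, it must answer with positive probability, and be correct with probability at least $2/3$ given that it answers. Its cost is the number of bits sent.

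A $\mathsf{PP}$ protocol must be correct with probability at least $1/2+\beta$ for some $\beta>0$. Its cost is the number of bits sent plus $\log(1/\beta)$. Each class consists of the function families of polylogarithmic cost.

Take $J=2$. Let $\mathrm{CMP}_l(x,y)$ equal $1$ if $t_1<t_2$, and $2$ otherwise.

**Corollary 2.** *The function $\mathrm{CMP}_l$ has $\mathsf{PP}$ cost $O(\log l)$ and $\mathsf{UPostBPP}$ cost $\Theta(l)$. Hence $\mathsf{PP}\not\subseteq\mathsf{UPostBPP}$.*

*Proof.* Let the parties inspect one of the $2l$ positions uniformly at random. If both bits are $1$, they output the index of the other cell. Otherwise they output a fair coin. The probability of output $1$ exceeds that of output $2$ by $(t_2-t_1)/(2l)$. Outputting $2$ outright with probability $1/(8l)$ settles ties and leaves advantage $\Omega(1/l)$ on all inputs.

Now consider a $\mathsf{UPostBPP}$ protocol of cost $b$. With two more bits, its transcript determines its output. Let $M_a$ be the probability of output $a\in\{1,2\}$, and put $D(a)=\{a\}$. The probability of each transcript is a product $\varphi(x)\psi(y)$. The family is $(1/6)$-selective, has positive sum, and has at most $2^{b+2}$ terms. By (3), $b=\Omega(l)$. Sending $x$ gives the upper bound. ∎

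## VII. Conclusions

For time-invariant algorithms with private randomness, and fixed numbers of sensors and actions, the guarantee of [1, Theorem 1] costs $\Theta(m/b)$ joint memory states on the crossing network when $\max\{n,\log_2m\}\le b\le m$. Rare transitions and long waiting times do not lower this cost.

For $n\le b<\log_2m$, our bounds leave the number of states between orders $m/\log m$ and $m/b$. The constants in the lower bounds are small and depend on $n$ and $K$. They describe growth with the resolution $m$, and give no useful numerical bound for a testbed as small as that of [1].

## Appendix A: Proof of Lemma 2

Let $P$ be the transition matrix of the state and $\mu_0$ its initial law. Define

$$
P_\theta(z,z')=(1-\theta)P(z,z')+\theta\mu_0(z').
$$

A stationary law $\mu$ of $P_\theta$ satisfies $\mu=(1-\theta)\mu P+\theta\mu_0$. The unique solution is $\theta\sum_k(1-\theta)^k\mu_0P^k$, whose action marginal is $\mu_\theta$.

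Let $V$ be the vector of Lemma 1 for $P_\theta$, and put $M_a=\sum_sV(a,s)$. Some state $z_0$ has $\mu_0(z_0)\ge1/N$. The star directed toward $z_0$ has weight at least $(\theta/N)^{N-1}$. Together with Lemma 1, this proves item 1.

Suppose first that randomness is private, and fix $z,z'$. The exchange from state $z$ has at most $2^b$ transcripts. The probability of a given transcript followed by $z'$ is a product of probabilities of individual choices. The factors of $v_1$ depend on the environment only through $x$, and the others only through $y$.

Hence $P_\theta(z,z')$ is a sum of at most $2^b+1$ products $f(x)g(y)$ with values $f,g\in[0,1]$. Expanding the $N-1$ edge factors in each of the $N^{N-1}$ trees gives at most $R_0$ such products. This proves items 2 and 3.

With shared randomness, apply this decomposition of $P_\theta(z,z')$ for each value of the common variable, and average. The result is a nonnegative combination of such products with total coefficient at most $2^b+1$. The tree expansion then has total coefficient at most $R_0$, which proves item 2. ∎

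## Appendix B: Proof of Lemma 3

Write $M_a=\sum_{\iota\in I_a}\varphi_\iota(x)\psi_\iota(y)$, where the sets $I_a$ partition $\{1,\dots,R\}$. Add a small positive constant to every $\varphi_\iota$ and $\psi_\iota$. The domain is finite and $M>0$, so the resulting family is $(\eta/2)$-selective if the constant is small enough. We keep the same notation for it.

On the hyperplane $\sum_\iota\rho_\iota=0$ in $\mathbb R^R$, consider

$$
\Psi(\rho)=\mathbb E_x\ln\sum_\iota e^{\rho_\iota}\varphi_\iota(x).
$$

We have $\Psi(\rho)\ge\max_\iota\rho_\iota+\ln\min_{\iota,x}\varphi_\iota(x)$. Thus $\Psi$ has bounded sublevel sets on the hyperplane and attains its minimum there. At a minimizer, define

$$
f_\iota(x)=\frac{e^{\rho_\iota}\varphi_\iota(x)}{\sum_{\iota'}e^{\rho_{\iota'}}\varphi_{\iota'}(x)},\qquad
g_\iota(y)=\frac{e^{-\rho_\iota}\psi_\iota(y)}{\sum_{\iota'}e^{-\rho_{\iota'}}\psi_{\iota'}(y)}.
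$$

The partial derivatives of $\Psi$ are the numbers $\mathbb E_xf_\iota$. They are equal by the Lagrange condition and sum to one, so each is $1/R$.

Set $F_a=R^{-1}\sum_{\iota\in I_a}f_\iota g_\iota$. This is a mixture family. The factors $e^{\pm\rho_\iota}$ cancel in each product, and the denominators are common to all terms. Hence $F_a/F=M_a/M$, and selectivity is preserved. Since uniform $x$ and $y$ are independent,

$$
\mathbb EF=\frac1R\sum_\iota\frac1R\,\mathbb E_yg_\iota=R^{-2}.\qquad∎
$$

## Appendix C: Proof of Lemma 4

By linearity, it suffices to treat $H=f(x)g(y)$. Draw a pair uniformly among those with overlap vector $t$. Condition on all cells other than $c$, and on the positions in $c$ that equal $(1,1)$.

The remaining $l'=l-t_c\ge l/2$ positions are independent and uniform on $\{(0,0),(1,0),(0,1)\}$. Overwriting a uniformly chosen one with $(1,1)$ produces, after the conditioning is removed, a uniform pair with overlap vector $t+e_c$.

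Let $Z$ be the conditional mean of $fg$, and let $Z_h$ be that mean after position $h$ is overwritten. It suffices to show that

$$
\frac1{l'}\sum_hZ_h\ge(1-\delta)Z\quad\text{whenever}\quad Z\ge e^{-\delta^2l'/72}. \tag{4}
$$

Smaller values of $Z$ are covered by the additive term of the lemma.

Generate the free positions from independent variables $\omega_h$, uniform on $\{1,2\}$, and $\xi_h$, Bernoulli with mean $2/3$. Position $h$ equals $(\xi_h,0)$ if $\omega_h=1$, and $(0,\xi_h)$ if $\omega_h=2$. Let $\mathbb P$ be the law of $(\omega,\xi)$, and let $\mathbb Q$ have density $fg/Z$ with respect to $\mathbb P$. Since $fg\le1$,

$$
\mathrm{KL}(\mathbb Q\|\mathbb P)\le\ln(1/Z)\le\delta^2l'/72.
$$

Put $p_h(\omega)=\mathbb Q(\xi_h=1\mid\omega)$. The chain rule, superadditivity of relative entropy with respect to a product law, and Pinsker's inequality give

$$
\mathrm{KL}(\mathbb Q\|\mathbb P)\ge2\sum_h\mathbb E_{\mathbb Q}(p_h-2/3)^2.
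$$

By the Cauchy–Schwarz inequality,

$$
\frac1{l'}\sum_h\mathbb E_{\mathbb Q}|p_h-2/3|\le\delta/12. \tag{5}
$$

Fix $h$. Under $\mathbb P$ and given $\omega_{-h}$, the other coordinates of $x$ are independent of the other coordinates of $y$. Let $f_0,f_1$ be the conditional means of $f$ given $\omega_{-h}$, with the bit at $h$ set to $0$ and $1$ respectively. Define $g_0,g_1$ likewise, and put

$$
E_h=|f_1-f_0|\,g_0+f_0\,|g_1-g_0|.
$$

When $\omega_h=1$, we have

$$
\mathbb Q(\omega,\xi_h=1)=\mathbb P(\omega_{-h})\frac{f_1g_0}{3Z},\qquad
\mathbb Q(\omega,\xi_h=0)=\mathbb P(\omega_{-h})\frac{f_0g_0}{6Z}.
$$

Therefore $\mathbb Q(\omega)|p_h-2/3|=\mathbb P(\omega_{-h})|f_1-f_0|g_0/(9Z)$. Adding the symmetric identity for $\omega_h=2$ and summing over $\omega_{-h}$ gives

$$
\mathbb E_{\mathbb P}E_h=9Z\,\mathbb E_{\mathbb Q}|p_h-2/3|. \tag{6}
$$

Finally, we have the pointwise inequalities

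$$
f_1g_1\ge\min(f_0,f_1)\min(g_0,g_1)\ge f_0g_0-E_h,
$$

$$
\tfrac13(f_0g_0+f_1g_0+f_0g_1)\le f_0g_0+E_h/3.
$$

Under $\mathbb P$, their left sides have means $Z_h$ and $Z$. Hence $Z_h\ge Z-\frac43\mathbb E_{\mathbb P}E_h$. Averaging over $h$ and using (5) and (6) proves (4). ∎

## Appendix D: Proof of Lemma 5

Write $\sigma=\sigma(\eta)$, and set

$$
\delta=\frac{\eta}{8J},\qquad L=e^{-2\eta\sigma l}=e^{-\delta^2l/300}.
$$

Suppose that $\mathbb EF>(4J/\eta)e^{-\sigma^2l}$. Since $F\le1$, this implies $e^{-\sigma^2l}<\eta/(4J)$. Using $\sigma\le\eta$ and $J\ge2$, we obtain

$$
L\le(\eta/4J)^2\le\delta/4,\qquad e^{-\delta^2l/144}\le L^2\le\delta L/4.
$$

For every mixture $H$, Lemma 4 therefore gives

$$
H[t+e_c]\ge(1-2\delta)H[t]\ge e^{-4\delta}H[t]\quad\text{if }H[t]\ge L/4\text{ and }t_c\le l/2. \tag{7}
$$

*Reaching a tie.* For uniform $(x,y)$, each $t_c$ is binomial with parameters $l$ and $1/4$. By Hoeffding's inequality, the probability that $|t_c-l/4|>\sigma l$ for some $c$ is at most $2Je^{-2\sigma^2l}$. Since $F\le1$, there is a vector $t^0$ with

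$$
|t_c^0-l/4|\le\sigma l\ \text{ for all }c,\qquad F[t^0]\ge e^{-\sigma^2l}.
$$

Raise its coordinates one unit at a time to $\lambda_0=\max_ct_c^0$. This takes at most $2J\sigma l$ steps. By induction with (7), the value of $F$ stays at least

$$
e^{-\sigma^2l-8J\delta\sigma l}=e^{-\sigma^2l-\eta\sigma l}\ge L.
$$

Thus $F[\lambda_0\mathbf 1]\ge L$ and $\lambda_0\le(1/4+\sigma)l$.

*Passing to the next tie.* We claim that

$$
F[(\lambda+1)\mathbf 1]\ge e^{\eta/2}F[\lambda\mathbf 1]\quad\text{if }\lambda\le l/2\text{ and }F[\lambda\mathbf 1]\ge L. \tag{8}
$$

Choose $a$ with $F_a[\lambda\mathbf 1]\le F[\lambda\mathbf 1]/|\mathcal A|$, and put $\bar p=1-1/|\mathcal A|\ge1/2$. The function $H=F-F_a$ is a mixture, and

$$
H[\lambda\mathbf 1]\ge\bar p\,F[\lambda\mathbf 1]\ge L/2.
$$

Add one to each of the $J'=J-|D(a)|$ coordinates outside $D(a)$, and call the result $t'$. Inequality (7) applies at every step, because $e^{-4\delta J}=e^{-\eta/2}>1/2$. Hence

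$$
H[t']\ge e^{-4\delta J'}\bar p\,F[\lambda\mathbf 1].
$$

For $a'\ne a$, the set $D(a')$ has the same size as $D(a)$ and contains a raised cell. So $a$ wins at every pair with overlap vector $t'$, and selectivity gives

$$
H[t']\le(\bar p-\eta)F[t']\le e^{-\eta}\bar p\,F[t'].
$$

It follows that $F[t']\ge e^{\eta-4\delta J'}F[\lambda\mathbf 1]$. Now raise the coordinates in $D(a)$, applying (7) to $F$. Its value stays at least $L$, and the total factor is at least $e^{\eta-4\delta J}=e^{\eta/2}$. This proves (8).

*Contradiction.* Apply (8) for $\lambda=\lambda_0,\dots,\lfloor l/2\rfloor$. There are at least $(1/4-\sigma)l\ge l/8$ such values. The final average of $F$ is then at least

$$
Le^{\eta l/16}=e^{\eta l(1/16-2\sigma)}>1,
$$

which is impossible for a mixture. ∎
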